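# Intrinsic Thresholds in Boosting with Several Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen (2009) gave one boosting algorithm, ULS, for all strictly convex surrogates, and experimented with versions that pick a new surrogate from a bag at each iteration. We ask whether a bag of losses still boosts, and show that the answer lies in Hilbert's projective geometry. Two losses whose weight functions are at distance $\Delta$ can be boosted together if the edges exceed $\tanh(\Delta/4)$. Below this value, every rule for the leveraging coefficients can be defeated. For any finite bag, with edges measured where the weak classifiers do not abstain, the exact threshold is $\tanh(R/2)$, where $R$ is the radius of the smallest ball enclosing the bag. Logistic and Matsushita losses are infinitely far apart. As a consequence, the version of ULS that maximizes the edge can fail forever on samples separable with margin $0.99$, even with an exhaustive weak learner. At small margins, it can misclassify almost the whole sample forever.

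## 1 Introduction

This paper studies what remains of boosting when the surrogate loss is tuned while the classifier is being built.

We start from an experiment of [15,16]. These papers analyze an algorithm, ULS, which induces a linear separator for any fixed strictly convex surrogate. Section 7 of [16] then tests variants in which the surrogate is picked anew at each iteration from a small *bag*, for example so as to maximize the current edge. The results are encouraging enough for the authors to call for further work on such mixtures, but no guarantee is given. One might expect none to be needed. Each loss in the bag boosts under any positive edge, all the losses are decreasing in the margin, and on separable data a single sequence of classifiers sends all of them to zero.

To our knowledge, later work has not considered this question. Convergence theorems cover ever larger families of losses [6,18], up to nonconvex and discontinuous ones [13], but they fix the loss. In boosters with time-varying potentials [8], the sequence of potentials is designed together with the analysis. Methods that learn the loss [14,19] are not analyzed under a weak learning assumption. The negative result of [12] relies on label noise, and the thresholds of [3] come from cost-sensitive or multi-objective guarantees on the weak learner.

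We show that the expectation above is wrong for every bag containing two non-proportional losses, and we compute the edge that is needed. Let $\Delta$ and $R$ be the diameter and the circumradius of the bag's weight functions in Hilbert's projective metric.

- Above $\tanh(R/2)$, an explicit rule for the leveraging coefficients boosts, however the losses are picked. Below $\tanh(\Delta/4)$, no rule does. The two values coincide for pairs of losses and for bags of infinite diameter. If abstentions are left out of the normalization of the edge, $\tanh(R/2)$ is the exact threshold of every bag (Theorem 1).
- The exact line search of ULS can raise the threshold from $\tanh(R/2)$ to $\tanh R$. For Boolean features and bags centered on AdaBoost's loss, this is the worst case (Theorem 2).
- No adversary is needed. On a bag of balanced losses, the algorithm that picks the loss and the feature of largest edge fails on a sample of margin $\gamma$, for every $\gamma<\tanh(\Delta/4)$. For the second bag of [16], this means every $\gamma<1$ (Theorem 3).

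Several ingredients come from other fields. The quantity $\tanh(\Delta/4)$ is Birkhoff's contraction coefficient [1], and it also governs the sharp comparison between Hilbert distance and total variation [5]. The duality between cycle means and potentials in Lemma 1 is standard in max-algebra [4]. Control theory knows that switching between stable systems may be unstable, and uses common or multiple Lyapunov functions as remedies [2,11]. In that language, our main contribution is a converse theorem: below the threshold at which a single loss serves as a common Lyapunov function, there is a sample that traps every step rule.

Section 2 gives the setting, and Section 3 the geometry of a bag. Section 4 contains a descent lemma and a trapping lemma. Section 5 applies them to linear separators. Section 6 shows that decision trees have no such threshold.

## 2 Learning Settings

### 2.1 Losses and Edges

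A sample consists of examples $(\boldsymbol o_i,y_i^*)$, $i=1,\dots,m$, with classes $y_i^*\in\{-1,+1\}$ and masses $\nu_i>0$ summing to one. In our constructions, masses are given up to a common factor. They can all be taken rational, so that repeating examples yields an unweighted sample.

A *feature* is a classifier $h$ with values in $[-1,1]$. We identify it with the vector $\boldsymbol u\in[-1,1]^m$ given by $u_i\doteq y_i^*h(\boldsymbol o_i)$. Likewise, a linear separator $H$ is identified with its margins $z_i\doteq y_i^*H(\boldsymbol o_i)$. Its empirical risk is

$$\varepsilon^{0/1}(\boldsymbol z)\doteq\sum_i\nu_i1_{z_i\le0}\ .$$

A set of features *separates the sample with margin $\gamma$* if some convex combination of them has all its coordinates at least $\gamma$.

**Definition 1.** *A loss is a convex differentiable function $\psi:\mathbb R\to\mathbb R_+$ that tends to $0$ at $+\infty$, and whose weight function $w\doteq-\psi'$ is positive everywhere. It is balanced if $w$ is strictly decreasing and $w(z)+w(-z)=1$ for all $z$.*

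Weight functions are exactly the positive, continuous, nonincreasing functions that are integrable at $+\infty$. Up to a positive factor, every balanced convex loss of [16] with domain $\mathbb R$ is balanced in this sense. If its signature is $\phi$, then $w(z)=\nabla_\phi^{-1}(-z)$.

The surrogate risk is $\varepsilon^\psi(\boldsymbol z)\doteq\sum_i\nu_i\psi(z_i)$, and the *weight* of example $i$ is $\nu_iw(z_i)$. The *edge* and the *relative edge* of a nonzero feature are

$$e_w(\boldsymbol z,\boldsymbol u)\doteq\frac{\sum_i\nu_iw(z_i)u_i}{\sum_i\nu_iw(z_i)}\ ,\qquad \hat e_w(\boldsymbol z,\boldsymbol u)\doteq\frac{\sum_i\nu_iw(z_i)u_i}{\sum_i\nu_iw(z_i)|u_i|}\ .\tag{1}$$

They agree on features with values $\pm1$. For a feature that abstains [17], the relative edge is the edge on the examples where it predicts. Neither changes when $\psi$ is multiplied by a positive constant. Throughout, $\gamma\in(0,1)$ and

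$$\Gamma\doteq\frac{1+\gamma}{1-\gamma}=\exp(2\operatorname{artanh}\gamma)\ .$$

### 2.2 Our Switching Setting

A *bag* is a finite set $\mathcal B=\{\psi_1,\dots,\psi_k\}$ of losses, with weight functions $w_1,\dots,w_k$. We write $e_a$ and $\hat e_a$ for the edges computed with $w_a$.

> **Algorithm 1:** Boosting with a bag $\mathcal B$
>
> Let $\boldsymbol z_1\leftarrow\boldsymbol 0$;
>
> **for** $j=1,2,\dots$ **do**
>
> 1. Receive a loss index $a_j$ and a feature $\boldsymbol u_j$;
> 2. Pick a leveraging coefficient $\delta_j\in\mathbb R$;
> 3. Let $\boldsymbol z_{j+1}\leftarrow\boldsymbol z_j+\delta_j\boldsymbol u_j$;

The pair $(a_j,\boldsymbol u_j)$ may depend on the whole past. A *step rule* is any way of computing $\delta_j$ from the bag, the sample, the past, and $(a_j,\boldsymbol u_j)$. The step rule of ULS is exact line search on the current loss:

$$e_{a_j}(\boldsymbol z_{j+1},\boldsymbol u_j)=0\ .\tag{2}$$

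When we use (2), we assume that each feature has entries of both signs, so that a solution exists.

We consider the usual weak learning assumption and its relative version:

$$(\mathbf{WLA}_\gamma)\qquad e_{a_j}(\boldsymbol z_j,\boldsymbol u_j)\ge\gamma\ ,\ \forall j\ ;$$

$$(\mathbf{RLA}_\gamma)\qquad \exists\kappa>0:\quad \hat e_{a_j}(\boldsymbol z_j,\boldsymbol u_j)\ge\gamma\ \text{ and }\ e_{a_j}(\boldsymbol z_j,\boldsymbol u_j)\ge\kappa\ ,\ \forall j\ .$$

The first implies the second, with $\kappa=\gamma$.

**Definition 2.** *A bag boosts under an assumption if there is a step rule such that, on every sample, every run meeting the assumption reaches zero empirical risk at some iteration.*

A bag with a single loss boosts under either assumption, for every $\gamma>0$ (Lemma 2).

## 3 The Projective Geometry of Losses

### 3.1 Diameter and Radius

Edges only depend on weight functions up to scale. A natural distance between positive functions on $\mathbb R$ taken up to scale is Hilbert's [1,5]:

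$$d(w,v)\doteq\sup_z\log\frac{w(z)}{v(z)}-\inf_z\log\frac{w(z)}{v(z)}\ \in[0,\infty]\ .$$

**Definition 3.** *The diameter and the radius of a bag are*

$$\Delta\doteq\max_{a,b}d(w_a,w_b)\ ,\qquad R\doteq\inf_v\max_ad(w_a,v)\ ,$$

*where $v$ ranges over all positive functions on $\mathbb R$.*

We let $\tanh\infty\doteq1$. Table 1 gives examples, built from the following weight functions:

- $e^{-z}$ for the exponential loss;
- $1/(1+e^z)$ for the logistic loss;
- $\min\{1,e^{-z}\}$ for MadaBoost [7];
- $w_{\mathrm M}(z)\doteq\frac12\left(1-z/\sqrt{1+z^2}\right)$ for Matsushita's loss;
- $w_{\mathrm M}(z/(1-\mu))$ for the signature $\phi_\mu$ of [16], where $0<\mu<1$.

**Table 1.** Some pairs of losses and their thresholds

| Pair | $\Delta$ | $\tanh(\Delta/4)$ |
|---|---|---|
| logistic, MadaBoost | $\log2$ | $3-2\sqrt2\approx0.17$ |
| Matsushita, $\phi_\mu$ | between $2\log\frac1{1-\mu}$ and $\frac94\log\frac1{1-\mu}$ | in $[\frac{\mu}{2-\mu},1)$ |
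| logistic, exponential | $\infty$ | $1$ |
| logistic, Matsushita | $\infty$ | $1$ |

The ratio of the two weight functions is $1+e^{-|z|}$ in the first row, and $1+e^{-z}$ in the third. The last row, and the lower bound in the second, follow from $w_{\mathrm M}(z)\sim1/(4z^2)$ at $+\infty$. For the upper bound in the second row, note that

$$-zw_{\mathrm M}'(z)/w_{\mathrm M}(z)=t^2+t\in[-1/4,2]\ ,\qquad t\doteq z/\sqrt{1+z^2}\ ,$$

and integrate with respect to $\log|z|$.

### 3.2 Cycles and the Center of a Bag

A *cycle* of length $n\ge2$ consists of loss indices $a_1,\dots,a_n$ and reals $x_1,\dots,x_n$, with subscripts read modulo $n$. Its *mean* is

$$\rho\doteq\frac1n\sum_{p=1}^n\log\frac{w_{a_p}(x_p)}{w_{a_p}(x_{p+1})}\ .\tag{3}$$

The means of the cycles of length two have supremum $\Delta/2$.

**Lemma 1.** *$R$ is the supremum of the means of all cycles, and*

$$\Delta/2\le R\le(1-1/k)\Delta\ .\tag{4}$$

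*If $R<\infty$, there are constants $c_a>0$ such that $w_\circ\doteq\min_ac_aw_a$ satisfies*

$$w_\circ\le c_aw_a\le e^Rw_\circ\ ,\ \forall a\ .\tag{5}$$

**Proof:** Let $\rho^*\ge0$ be the supremum of the means. For any positive $v$, replacing each $w_a$ by $w_a/v$ leaves (3) unchanged, since the terms in $v$ telescope. Each summand is then at most $\max_ad(w_a,v)$. Hence $\rho^*\le R$.

Conversely, suppose that $\rho^*<\infty$, and let $t_{ab}\doteq\sup_x\log(w_a(x)/w_b(x))$. The sum in (3) equals $\sum_p\log(w_{a_p}(x_p)/w_{a_{p-1}}(x_p))$, and the $x_p$ can be chosen independently. So the $t_{ab}$ are finite, and in the complete digraph with arc lengths $t_{ab}-\rho^*$, no closed walk has positive length.

Let $\pi_a<\infty$ be the largest length of a walk starting from $a$, the empty walk included. Then $\pi_a\ge t_{ab}-\rho^*+\pi_b$. With $c_a\doteq e^{-\pi_a}$, this gives $c_aw_a\le e^{\rho^*}c_bw_b$ for all $a,b$. We obtain (5) with $\rho^*$ in place of $R$, and thus $R\le\rho^*$.

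The left inequality in (4) comes from cycles of length two. For the right one, take $v$ to be the geometric mean of the $w_a$. □

The function $w_\circ$ is positive, continuous, nonincreasing, and integrable at $+\infty$. It is therefore the weight function of a loss $\psi_\circ$, which we call a *center* of the bag.

For two losses, (4) gives $R=\Delta/2$. For larger bags, its right end is attained as well. Take $w_a(z)=e^{-z+f_a(z)}$, where $f_a$ interpolates linearly the values

$$f_a(p\Delta)=\frac\Delta k\big((p-a)\bmod k\big)\ ,\qquad p=1,\dots,k\ ,$$

and is constant outside $[\Delta,k\Delta]$. All pairwise distances equal $\Delta$, and the cycle $x_p=p\Delta$, $a_p=p+1$ has mean $(1-1/k)\Delta$.

## 4 Two Geometric Lemmas

### 4.1 Descent on a Single Loss

Our first lemma is the usual progress estimate of boosting.

**Lemma 2.** *Fix a sample, a loss $\psi$, and constants $\kappa\in(0,1]$ and $M>0$. There is $c>0$ such that, whenever $\varepsilon^\psi(\boldsymbol z)\le M$, $\varepsilon^{0/1}(\boldsymbol z)>0$ and $e_w(\boldsymbol z,\boldsymbol u)\ge\kappa$,*

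$$\min_{\delta\in[0,1]}\varepsilon^\psi(\boldsymbol z+\delta\boldsymbol u)\le\varepsilon^\psi(\boldsymbol z)-c\ .$$

*If $\log w$ is $\beta$-Lipschitz with $\beta\ge1$, the decrease is at least $\kappa^2w(0)\varepsilon^{0/1}(\boldsymbol z)/(8\beta)$.*

**Proof:** Let $Z\doteq\sum_i\nu_iw(z_i)$. Then $Z\ge w(0)\varepsilon^{0/1}(\boldsymbol z)\ge Z_0\doteq w(0)\min_i\nu_i$, and

$$\frac{\mathrm d}{\mathrm d\delta}\varepsilon^\psi(\boldsymbol z+\delta\boldsymbol u)\le-\kappa Z+\sum_i\nu_i|w(z_i+\delta u_i)-w(z_i)|\ .\tag{6}$$

Since $\psi$ tends to $\infty$ at $-\infty$, the bound $M$ gives $z_i\ge-K$ for some constant $K$. The function $w$ is uniformly continuous on $[-K-1,\infty)$. So there is $\delta_0\in(0,1]$, independent of $\boldsymbol z$ and $\boldsymbol u$, such that the sum in (6) is at most $\kappa Z_0/2$ for $0\le\delta\le\delta_0$. Take $c\doteq\delta_0\kappa Z_0/2$.

In the Lipschitz case, the sum is at most $(e^{\beta\delta}-1)Z\le\kappa Z/2$ for $0\le\delta\le\kappa/(4\beta)$. The decrease is thus at least $\kappa^2Z/(8\beta)$. □

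### 4.2 A Slab on Which the Weights Cannot Be Balanced

Below, a cycle is turned into $n$ examples whose weights are always uneven for some loss of the bag. The only constraint is on the sum of their margins.

**Lemma 3.** *Consider a cycle of length $n$ and mean $\rho$, and let $1<\Gamma'<e^\rho$. There are rational masses $\nu_1,\dots,\nu_n$ summing to one, and constants $\zeta,P_0>0$, such that every point $\boldsymbol z$ of the slab*

$$\mathbb T\doteq\Big\{\boldsymbol z\in\mathbb R^n:\Big|\sum_p(z_p-x_p)\Big|\le n\zeta\Big\}$$

*satisfies*

$$\max_p\nu_pw_a(z_p)\ge P_0\quad\text{for every }a\ ,\tag{7}$$

$$\max_p\nu_pw_a(z_p)>\Gamma'\min_p\nu_pw_a(z_p)\quad\text{for some }a\ .\tag{8}$$

**Proof:** By (3), the $n$ equations $\nu_pw_{a_p}(x_p)=e^\rho\nu_{p+1}w_{a_p}(x_{p+1})$ have a positive solution. Normalize it and approximate it by rationals. By continuity, for $\zeta$ small enough,

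$$\nu_pw_{a_p}(x_p+\zeta)>\Gamma'\nu_{p+1}w_{a_p}(x_{p+1}-\zeta)\ ,\ \forall p\ .\tag{9}$$

Let $\boldsymbol z\in\mathbb T$, and let $\bar s\in[-\zeta,\zeta]$ be the average of the $z_p-x_p$. Going around the cycle, we find $p$ such that

$$z_p-x_p\le\bar s\le z_{p+1}-x_{p+1}\ .$$

Thus $z_p\le x_p+\zeta$ and $z_{p+1}\ge x_{p+1}-\zeta$. Weight functions are nonincreasing, so (9) gives (8) with $a=a_p$. The same index $p$ gives (7), with $P_0\doteq\min_{a,q}\nu_qw_a(x_q+\zeta)$. □

Consider the feature that is $+1$ on the heaviest example, $-1$ on the lightest, and $0$ elsewhere. By (8), its relative edge is large. Its entries sum to zero, so no step along it, of any size or sign, leaves $\mathbb T$.

## 5 Applications on Linear Separators

### 5.1 The Threshold of a Bag

**Theorem 1.** *Let $\mathcal B$ be a bag with diameter $\Delta$ and radius $R$.*

*(i) If $\gamma>\tanh(R/2)$, then $\mathcal B$ boosts under $\mathrm{RLA}_\gamma$, and hence under $\mathrm{WLA}_\gamma$. A suitable step rule is*

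$$\delta_j\in\arg\min_{\delta\in[0,1]}\varepsilon^{\psi_\circ}(\boldsymbol z_j+\delta\boldsymbol u_j)\ .\tag{10}$$

*If every $\log w_a$ is $\beta$-Lipschitz with $\beta\ge1$, the number of iterations at which the empirical risk exceeds $\epsilon$ is at most*

$$\frac{8\beta\,\psi_\circ(0)}{w_\circ(0)\,\eta^2\epsilon}\ ,\qquad\text{where }\ \eta\doteq\kappa\left(e^{-R}-\Gamma^{-1}\right)\ .$$

*(ii) If $\gamma<\tanh(R/2)$, there is a sample on which every step rule has an infinite run that meets $\mathrm{RLA}_\gamma$ and never reaches zero empirical risk.*

*(iii) If $\gamma<\tanh(\Delta/4)$, the same holds with $\mathrm{WLA}_\gamma$.*

**Proof of (i):** The hypothesis says that $\Gamma>e^R$, so $\eta>0$. Fix an iteration, drop the index $j$, and let $W_i\doteq\nu_ic_aw_a(z_i)$. Put

$$P\doteq\sum_{u_i>0}W_iu_i\ ,\qquad N\doteq\sum_{u_i<0}W_i|u_i|\ .$$

The assumption gives $P\ge\Gamma N$ and $P\ge\kappa\sum_iW_i$. By (5),

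$$\sum_i\nu_iw_\circ(z_i)u_i\ \ge\ e^{-R}P-N\ \ge\ \eta\sum_iW_i\ \ge\ \eta\sum_i\nu_iw_\circ(z_i)\ .$$

So every feature received has edge at least $\eta$ for the center. Under (10), the risk $\varepsilon^{\psi_\circ}$ starts at $\psi_\circ(0)$, never increases, and stays nonnegative. Both claims now follow from Lemma 2. For the second, note that $\log w_\circ$ is a minimum of $\beta$-Lipschitz functions, and so is $\beta$-Lipschitz.

**Proof of (ii) and (iii):** By Lemma 1, there is a cycle of mean $\rho>\log\Gamma$. In case (iii), we take it of length $n=2$. Apply Lemma 3 with some $\Gamma'\in(\Gamma,e^\rho)$.

We have to lead the algorithm from $\boldsymbol 0$ into the slab without controlling its steps. To do so, we force the coefficient of one feature $\boldsymbol g$ into a compact interval, and we prepare a copy of the $n$ examples for each point of a fine grid of that interval.

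*The sample.* Let $w\doteq w_1$ and $s_1\doteq\max\{1,|x_1|,\dots,|x_n|\}$. Choose $\nu_C>0$, and then $s_2>s_1$, such that

$$2\Gamma\nu_Cw(-s_1)\le w(s_1)\ ,\qquad2\Gamma w(s_2)\le\nu_Cw(-s_2)\ .\tag{11}$$

The second choice is possible because $w$ vanishes at $+\infty$. Note that $\nu_C<1$. Let $\mathcal G\subset[s_1,s_2]$ be a finite set that comes within $\zeta$ of every point of this interval. The examples, and the values of $\boldsymbol g$ on them, are as follows.

| Example | Mass | Value of $\boldsymbol g$ |
|---|---|---|
| $D$ | $1$ | $+1$ |
| $C$ | $\nu_C$ | $-1$ |
| $(\sigma,p)$, for $\sigma\in\mathcal G$ and $1\le p\le n$ | $\theta\nu_p$ | $x_p/\sigma$ |
| $V$ | $\nu_V$ | $-1$ |

We call the examples of the last two rows *small*. Choose $\theta>0$, and then $\nu_V>0$, so that the small examples have total mass at most $\nu_C/(2\Gamma)$, and

$$\nu_V\max_aw_a(-s_2)\le\theta P_0\left(1/\Gamma-1/\Gamma'\right)\ .\tag{12}$$

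*First phase.* As long as $\boldsymbol z=s\boldsymbol g$ with $s\notin[s_1,s_2]$, we supply the loss $\psi_1$. The feature supplied is $\boldsymbol g$ if $s<s_1$, and $-\boldsymbol g$ if $s>s_2$. The small examples have total weight at most $\nu_Cw(-|s|)/(2\Gamma)$.

Suppose that $s<s_1$. Then $D$ has weight $w(s)$, and by (11), $C$ has weight at most $w(s)/(2\Gamma)$. The total weight of the small examples obeys the same bound. This is immediate for $s<0$, and for $s\ge0$ they weigh less than $C$.

Suppose that $s>s_2$. Then $C$ has weight $\nu_Cw(-s)$. Example $D$ has at most $1/(2\Gamma)$ times this weight by (11), and so do the small examples together.

In both cases, the feature equals $+1$ on an example that is at least $\Gamma$ times heavier than all the others together. Its edge is therefore at least $(\Gamma-1)/(\Gamma+1)=\gamma$. One of $C$ and $D$ has a nonpositive margin throughout. If this phase never ends, we are done.

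*Second phase.* Suppose that $s$ enters $[s_1,s_2]$, and fix $\sigma\in\mathcal G$ with $|s-\sigma|\le\zeta$. Example $(\sigma,p)$ has margin $sx_p/\sigma$, which is within $\zeta$ of $x_p$. So the margins of this copy lie in $\mathbb T$.

From now on, at each iteration we supply a loss satisfying (8) for this copy. Let $W_+$ and $W_-$ be the largest and smallest weights in the copy under that loss. The feature supplied is:

- $+1$ on a heaviest example of the copy, and $-1$ on a lightest one;
- $0$ on the rest of the copy, and on $V$;
- $+1$ on all other examples, whose total weight we denote by $U$.

Whatever the steps, the copy stays in $\mathbb T$, and $V$ keeps the margin $-s<0$.

It remains to check the edges. Let $W_V$ be the weight of $V$. By (7), $W_+\ge\theta P_0$. So (8) and (12) give

$$W_-+W_V\le W_+/\Gamma\ .$$

The relative edge is $(U+W_+-W_-)/(U+W_++W_-)$, which is at least $\gamma$. The edge is at least

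$$\frac{U+(1-1/\Gamma)W_+}{U+nW_+}\ge\frac\gamma n\ .$$

This proves (ii), with $\kappa=\gamma/n$. When $n=2$, the edge equals

$$\frac{U+W_+-W_-}{U+W_++W_-+W_V}\ \ge\ \frac{W_+-(W_-+W_V)}{W_++(W_-+W_V)}\ \ge\ \gamma\ ,$$

which proves (iii). □

Theorem 1 gives the threshold of every bag under RLA. It gives the threshold under WLA whenever $R=\Delta/2$, which covers all pairs and all bags of infinite diameter. For example, once a bag contains the logistic loss together with either Matsushita's or the exponential loss, no edge $\gamma<1$ is enough.

When $\Delta/2<R<\infty$, we have only located the threshold under WLA between $\tanh(\Delta/4)$ and $\tanh(R/2)$. By (4), these values are within a factor of two. We leave its exact value open.

### 5.2 The Price of Exact Line Search

Rule (2) may overshoot the minimum of the center along the current feature. Around AdaBoost's loss, the cost of this can be computed exactly.

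**Theorem 2.** *Let the features take values $\pm1$, and let the steps follow (2).*

*(i) Suppose that every $w_a$ is within distance $r$ of $z\mapsto e^{-z}$, and that $\mathrm{WLA}_\gamma$ holds with $\gamma>\tanh r$. Then*

$$\varepsilon^{0/1}(\boldsymbol z_{J+1})\le\left(\frac{\cosh(r/2)}{\cosh(\operatorname{artanh}\gamma-r/2)}\right)^J\ ,\tag{13}$$

*and the ratio in (13) is less than one.*

*(ii) For every $r>0$, there are two strictly convex losses within distance $r$ of the exponential loss, with $R=r$, and a run meeting $\mathrm{WLA}_{\tanh r}$ that never reaches zero empirical risk.*

**Proof:** (i) For a given loss, call *odds* the total weight of the examples with $u_i=+1$, divided by that of the examples with $u_i=-1$. The odds for $\psi_a$ and for the exponential loss differ by a factor of at most $e^r$.

Let $P$ and $N$ be the two exponential weights before a step. They become $Pe^{-\delta}$ and $Ne^\delta$, so their product is unchanged. Both before and after the step, the exponential risk thus equals $2\sqrt{PN}\cosh(\ell/2)$, where $\ell$ is the logarithm of the current exponential odds. Before the step, $\ell\ge\log\Gamma-r>r$. After it, (2) gives $|\ell|\le r$. So each step multiplies the exponential risk by at most the ratio in (13). This risk starts at one and bounds $\varepsilon^{0/1}$ from above.

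(ii) Let $b(z)\doteq\max\{-r,\min\{r,z\}\}$ and $w_\pm(z)\doteq\exp(-z\pm b(z)/2)$. These functions are strictly decreasing, at distance $r$ from $e^{-z}$, and at distance $2r$ from each other.

Take two examples with mass ratio $e^{2t_0}$, where $t_0\ge2r$, and let $\boldsymbol u\doteq(1,-1)$. At $\boldsymbol z=t\boldsymbol u$ with $t\ge r$, the odds of $\boldsymbol u$ for $w_\pm$ are $\exp(2t_0-2t\pm r)$. A line search on $w_\pm$ therefore ends at $t=t_0\pm r/2$. Supply $(w_+,\boldsymbol u)$ and $(w_-,-\boldsymbol u)$ in turn. The first edge is $\tanh t_0$, and all later edges equal $\tanh r$. The second example is never classified correctly. □

At $r=0$, (13) is AdaBoost's bound $(1-\gamma^2)^{J/2}$ [9]. For the pair in (ii), ULS needs edges above $\tanh R$, while rule (10) only needs edges above $\tanh(R/2)$.

### 5.3 Picking the Loss That Maximizes the Edge

We now remove the adversary. Fix a finite set $\mathcal F$ of features, closed under negation. At each iteration, algorithm E-ULS picks the pair $(a,\boldsymbol u)$ with $\boldsymbol u\in\mathcal F$ that maximizes $e_a(\boldsymbol z_j,\boldsymbol u)$, and applies (2). Ties are broken by any fixed order on the losses. This is the edge-maximizing variant of [16], with edges normalized as in (1) and an exhaustive weak learner.

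If $\mathcal F$ separates the sample with margin $\gamma$, every weighting of the examples admits a feature of edge at least $\gamma$. By Lemma 2, E-ULS then reaches zero empirical risk when it is run with any single loss.

**Theorem 3.** *Let $\mathcal B$ be a bag of at least two distinct balanced losses.*

*(i) For every $\gamma<\tanh(\Delta/4)$, there are a sample and a set $\mathcal F$ separating it with margin $\gamma$, on which E-ULS never reaches zero empirical risk.*

*(ii) There is a constant $K$, depending only on $\mathcal B$, with the following property. For every small enough $\gamma>0$, there are a sample and a set $\mathcal F$ separating it with margin $\gamma$, on which the empirical risk of E-ULS is at least $1-K\gamma$ at every iteration.*

**Proof:** We give one construction, and fix its parameters at the end. Recall that balanced weight functions are less than $1$, equal $1/2$ at $0$, and are at least $1/2$ on $(-\infty,0]$.

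Take a cycle of length two with points $x_1,x_2$ and mean $\rho>0$, such that either $x_1,x_2\ge0$ or $\Delta<\infty$. Apply Lemma 3 with some $\Gamma'\in(1,e^\rho)$, and let $\gamma'\doteq(\Gamma'-1)/(\Gamma'+1)$. Suppose that $\gamma$, $\nu_C$ and $\nu_0\ge2$ are positive rationals with

$$\gamma<\min\left\{\frac{\nu_0}{1+\nu_C+\nu_0}\ ,\ \frac{\gamma'P_0}{P_0+\nu_C}\right\}\ .\tag{14}$$

*The sample.* There are four groups of examples, and two features $\boldsymbol g$ and $\boldsymbol h$ that are constant on each group. The number $L$ will be large, and $\nu_D$ and $\theta$ will depend on it.

| Group | $A$ | $B$ | $C$ | $D$ |
|---|---|---|---|---|
| Mass | $\nu_1$ | $\nu_2$ | $\nu_C$ | $\nu_D$ |
| $\boldsymbol g$ | $x_1/L$ | $x_2/L$ | $-\theta$ | $1$ |
| $\boldsymbol h$ | $1$ | $-1$ | $0$ | $0$ |

Write $\gamma=1-2l/M$ with integers $0<l<M$. Split each group into $M$ examples of equal mass, numbered modulo $M$. For $t=1,\dots,M$, let $\boldsymbol f_t$ be $-1$ on examples $t,\dots,t+l-1$ of each group, and $+1$ elsewhere. The set $\mathcal F$ consists of $\pm\boldsymbol g$, $\pm\boldsymbol h$ and the $\pm\boldsymbol f_t$.

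The average of the $\boldsymbol f_t$ has all its coordinates equal to $\gamma$, so $\mathcal F$ separates the sample with margin $\gamma$. Moreover, as long as the margins are constant on each group, each $\boldsymbol f_t$ has edge exactly $\gamma$ for every loss.

*Choice of $\nu_D$ and $\theta$.* At $\boldsymbol z=\boldsymbol 0$, all losses give the same edges. Let $w$ be the weight function of the loss that wins the tie. Put

$$\omega(L)\doteq\max_aw_a(L)\ ,\qquad Q\doteq\frac{\nu_1x_1w(x_1)+\nu_2x_2w(x_2)}L+\nu_Dw(L)\ .$$

We choose $\nu_D\ge\nu_0$ so that $Q>0$, and so that $\nu_D\omega(L)\to0$ as $L\to\infty$. If $x_1,x_2\ge0$, we take $\nu_D\doteq\nu_0$. Otherwise $\Delta<\infty$, so $\omega(L)\le e^\Delta w(L)$, and we take

$$\nu_D\doteq\nu_0+\left\lceil\frac{|x_1|+|x_2|}{Lw(L)}\right\rceil\ .$$

In both cases $Q\to0$. Next, let $\theta>0$ solve

$$\nu_C\,\theta\,w(-\theta L)=Q\ .\tag{15}$$

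The left side is continuous in $\theta$, vanishes at $0$, and is at least $\nu_C\theta/2$. So a solution exists, with $\theta\le2Q/\nu_C$. Consequently,

$$\xi\doteq\max\{|x_1|/L,\ |x_2|/L,\ \theta\}\to0\quad\text{as }L\to\infty\ .$$

In particular, $\boldsymbol g$ takes its values in $[-1,1]$ for large $L$.

*First iteration.* Let $\nu\doteq1+\nu_C+\nu_D$ be the total mass. The edge of $\boldsymbol g$ is at least $\nu_D/\nu-\xi$, and the edges of $\pm\boldsymbol h$ are at most $1/\nu$. By (14) and $\nu_D\ge\nu_0\ge2$, the ratio $\nu_D/\nu$ exceeds both $\gamma$ and $1/\nu$ by a positive amount independent of $L$. So $\boldsymbol g$ is selected when $L$ is large.

Equation (15) says that $\delta=L$ solves (2), and the solution is unique by strict convexity. The margins of the four groups become $(x_1,x_2,-\theta L,L)$.

*Later iterations.* Suppose that the margins are $(x_1+t,\,x_2-t,\,-\theta L,\,L)$ for some real $t$. By (7), for every loss, the edges of $\pm\boldsymbol g$ are at most

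$$\xi+\nu_D\omega(L)/P_0\ .$$

By (7) and (8), for some loss, one of $\pm\boldsymbol h$ has edge at least

$$\frac{\gamma'P_0}{P_0+\nu_C+\nu_D\omega(L)}\ .$$

Neither bound depends on $t$. For large $L$, the first is below $\gamma$, and by (14) the second is above $\gamma$. So E-ULS selects $\pm\boldsymbol h$, which only changes $t$. By induction, group $C$ keeps the margin $-\theta L<0$ forever.

*Parameters for (i).* Increase $\gamma$ slightly if necessary, so that it is rational and still below $\tanh(\Delta/4)$. Take a cycle of length two with $\rho>\log\Gamma$. If $\Delta=\infty$, this can be done with $x_1=0<x_2$, because ratios of balanced weight functions lie in $[1/2,2]$ on $(-\infty,0]$. Take $\Gamma'\in(\Gamma,e^\rho)$, so that $\gamma'>\gamma$. Then (14) holds for $\nu_C$ small and $\nu_0$ large.

*Parameters for (ii).* Two distinct balanced weight functions agree at $0$ and differ at some $x_2>0$. This gives a cycle with $x_1=0$ and $\rho>0$. Fix $\Gamma'$, let $\nu_0\doteq2$, and fix a rational $c\in(0,\gamma'P_0/2]$. For rational $\gamma<\gamma'/2$, the choice $\nu_C\doteq c/\gamma$ satisfies (14). The share of group $C$ in the sample is

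$$\frac{\nu_C}{3+\nu_C}\ge1-\frac{3\gamma}c\ .$$

For an arbitrary $\gamma<\gamma'/4$, use a rational in $[\gamma,2\gamma]$, and take $K\doteq6/c$. □

The second bag of [16] consists of balanced losses, and contains both the logistic and Matsushita losses. Part (i) thus applies to it for every $\gamma<1$. This is a worst-case statement that uses real-valued features, so it does not conflict with the experiments of [16] on Boolean rules.

### 5.4 A Safe Way to Switch

By Theorem 1, better steps cannot repair a bag below its threshold. A restriction on the choice of the loss can, by the argument of multiple Lyapunov functions [2]. Call a loss *eligible* if it has never been used, or if its surrogate risk is at most what it was just after its last use. The loss used last is always eligible.

**Lemma 4.** *For every bag and every $\gamma>0$, a run that follows (2), meets $\mathrm{WLA}_\gamma$, and only uses eligible losses reaches zero empirical risk.*

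**Proof:** Suppose not, and consider a loss used infinitely often. By eligibility, its risk at the start of each use is at most its risk at the end of the previous use. By Lemma 2, with $M$ its risk at its first use, each use decreases this risk by a fixed $c>0$. This contradicts the nonnegativity of the risk. □

## 6 Applications to Decision Trees

For a fixed loss, [16] shows that top-down induction of decision trees is a form of ULS. With a bag, the two behave differently. A tree is determined by a partition of the sample, and each loss can assign its own optimal values to the leaves. The argument of Kearns and Mansour [10] then carries over.

Let $\phi_1,\dots,\phi_k$ be continuous strictly convex signatures on $[0,1]$, symmetric about $1/2$. For signature $\phi_a$, a leaf of mass $\nu$ with a fraction $q$ of positive examples has risk $\nu(\phi_a(0)-\phi_a(q))\ge0$. The risk of a tree is the sum over its leaves, and each leaf predicts its majority class. At each iteration, a signature is chosen arbitrarily, and we make the split that most decreases the corresponding risk.

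**Lemma 5.** *Suppose that a set of $\pm1$-valued features separates the sample with margin $\gamma>0$. For every $\epsilon>0$, the empirical risk of the tree is at most $\epsilon$ after a number of splits that depends only on $\gamma$, $\epsilon$ and the signatures.*

**Proof:** By Jensen's inequality, no split increases any of the $k$ risks. Suppose that the tree has $j$ leaves and empirical risk above $\epsilon$. The leaves with $q\in[\epsilon/2,1-\epsilon/2]$ then have total mass at least $\epsilon$, so one of them has mass at least $\epsilon/j$.

Reweight this leaf so that both classes have equal weight. Some feature has edge at least $\gamma$ for this weighting. That is, it equals $+1$ on fractions $p^+$ and $p^-$ of the two classes, with $p^+-p^-\ge\gamma$. For each signature, the decrease in risk per unit mass is continuous in $(q,p^+,p^-)$. By strict convexity, it is positive on the compact set defined by these constraints. Hence it is at least some $c>0$, for all $k$ signatures.

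The sum of the $k$ risks therefore decreases by at least $c\epsilon/j$. It starts at no more than $\sum_a(\phi_a(0)-\phi_a(1/2))$, and the harmonic series diverges. □

Every bag thus has threshold zero for decision trees, including the bags whose threshold for linear separators is one.
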